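# The Slack in Eigenvalue Bounds on Treatment Effects for Dense Binary Networks and Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auerbach and Cai bound the effect of a policy on a network by rearranging eigenvalues, and they identify the distribution of effects under a matrix version of rank invariance. We ask which policies come close to attaining their bound. Our answer is for large binary networks whose status quo links are independent, with probabilities bounded away from zero and one. The treated network may depend on the status quo in any way. With high probability, the eigenvalue upper bound is nearly attained only if the policy changes almost no links or produces a network of approximately low rank. For every other policy the bound is slack by a margin that does not shrink with the population, and spectral treatment effects miss the true distribution of effects by such a margin. We do not compute the margin. The main step classifies the binary matrices that almost commute with a random graph. We also show that, in a continuum of agents with finitely valued outcomes, exact rank invariance forces either a rescaling of outcomes or a finite block model.

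## 1 Introduction

Suppose a lender wants to know how many informal relationships its credit program creates and destroys. It observes one network with the program and one without, but it cannot tell which household in the first corresponds to which in the second. Auerbach and Cai (2022, 2023) advise the lender to sort the eigenvalues of the two adjacency matrices and compare them. The inner product of the sorted eigenvalues bounds the number of links that survive. Their difference defines the spectral treatment effects, which have the true distribution if the program is rank invariant in a matrix sense.

What would the program have to do for these answers to be nearly right? With scalar outcomes, any two marginals admit a coupling that attains the Fréchet–Hoeffding bound. A network, however, is a matrix of zeros and ones, and replacing its eigenvalues generally produces a matrix that is not. We show that this obstruction is large enough to survive approximation, and we determine the exceptions.

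Section 2 reviews the eigenvalue approach and related work on commuting graphs. Section 3 states our results. The first three assume a large, dense, binary status quo network with independent links, and hold with high probability for all treated networks at once. A network almost commutes with the status quo only if it is close to the status quo, to its complement, or to a matrix of low rank. This yields a classification of the policies that nearly attain the eigenvalue bound. Outside the low rank case, the bound cannot be both informative and nearly sharp. A fourth result treats a continuum of agents and involves no randomness.

Section 4 outlines the main proof, which borrows a coin weighing idea from Erdős and Rényi (1963b) and a conditioning idea from Montanari (2008) and Raghavendra and Tan (2012). Section 5 covers panels, row and column effects, and thresholded real outcomes. Section 6 concludes. Complete proofs are in Appendix A.

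### 1.1 Motivating examples

#### 1.1.1 Example 1: random rewiring

Each link is present with probability $1/2$, and the policy flips each pair independently with probability $q$. Both networks obey the same semicircle law, so the mean square of the spectral treatment effects tends to zero. That of the true effects tends to $q$. Here the discrepancy can be computed because the joint law of the two networks is simple.

#### 1.1.2 Example 2: friends of friends

The policy links two agents when they had many common neighbors under the status quo. The treated network is then a thresholded matrix function of the untreated one. One might hope that a well chosen rule of this kind is nearly rank invariant. Our results cover all such rules, however they are chosen.

#### 1.1.3 Example 3: segregation

Two groups of equal size link with probability $p$ within groups and $q<p$ across them. The policy completes each group and removes all links between the groups. It changes a positive fraction of pairs, yet it nearly attains the eigenvalue bound. Any classification must allow for it.

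## 2 Review of the eigenvalue approach

### 2.1 Model and econometric problem

We use the finite version of the model in Auerbach and Cai (2022, Section 4.1). A *network* on $N$ agents is a symmetric $N\times N$ matrix of zeros and ones with zero diagonal. Write $A$ for the potential network without the policy and $B$ for the one with it. The complement of $A$ is $\bar A$.

The parameters of interest are the fractions of pairs that stay linked and that change,

$$F(A,B)=N^{-2}\sum_{i,j}A_{ij}B_{ij},\qquad d(A,B)=N^{-2}\sum_{i,j}|A_{ij}-B_{ij}|,$$

and the distribution of treatment effects (DTE), which is the empirical distribution of the entries of $B-A$.

Each network is observed only up to a relabeling of its agents. The sharp upper bound $U_{\rm sharp}$ is therefore the maximum of $F(A,B')$ over relabelings $B'$ of $B$. The scalar Fréchet–Hoeffding bound is $U_{\rm FH}=\min(F(A,A),F(B,B))$.

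### 2.2 Some known results

Let $\lambda_1(X)\ge\dots\ge\lambda_N(X)$ be the eigenvalues of a symmetric matrix $X$.

**Known result 1:** $F(A,B)\le U_{\rm sharp}\le U_{\rm eig}:=N^{-2}\sum_r\lambda_r(A)\lambda_r(B)$.

This is the eigenvalue term in Proposition 1 of Auerbach and Cai (2022), which builds on Finke, Burkard and Rendl (1987). For symmetric $X$ and $Y$ we define the *slack*

$$\Gamma(X,Y)=N^{-2}\Big(\sum_r\lambda_r(X)\lambda_r(Y)-\operatorname{tr}XY\Big)\ge0 .$$

Given an orthonormal basis $\phi$, the spectral treatment effects (STE) are the entries of $\sum_r(\lambda_r(B)-\lambda_r(A))\phi_r\phi_r^\top$. Expanding the square gives the following form of their Proposition 3 and of the inequality of Hoffman and Wielandt (1953).

**Known result 2:** The mean square of the STE is $d(A,B)-2\Gamma(A,B)$. The mean square of the true effects is $d(A,B)$.

Auerbach and Cai call an effect *rank invariant* if $B=g(A)$ for a nondecreasing power series $g$ without constant term, applied as a matrix function. Their Proposition 4 identifies the DTE with the distribution of the STE under this condition. Rank invariance implies $\Gamma(A,B)=0$. By Known result 2, so does any other condition under which the STE have the true distribution.

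Zero slack implies that $A$ and $B$ commute, and exact commutation has been studied in graph theory. Beezer (1984) asks when a polynomial of an adjacency matrix is again an adjacency matrix. Akbari, Moazami and Mohammadian (2009) study commuting families of graphs. Almost every graph commutes with no nontrivial permutation (Erdős and Rényi 1963a), a fact that Kim, Sudakov and Vu (2002) make robust. Tao and Vu (2017) show that almost every graph has simple spectrum, so that it commutes only with its own polynomials. Coutinho, Godsil, Guo and Zhan (2018) give a criterion for every commuting matrix with zero diagonal to be a multiple of $A$, with numerical evidence that it usually holds.

These results give no lower bound on the slack that is uniform in $N$. For two independent random matrices, such a bound follows from the analysis of random assignment problems (Burkard and Fincke 1985) and the semicircle law. We know of no earlier bound that allows $B$ to be an arbitrary function of $A$.

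## 3 Networks with idiosyncratic links

### 3.1 Model

Fix $\kappa\in(0,1/2]$.

**Assumption 1:** The links $A_{ij}$, $i<j$, are independent, and $P_{ij}:=\mathbb E A_{ij}\in[\kappa,1-\kappa]$.

The matrix $P=\mathbb EA$ is otherwise arbitrary. After conditioning on agent types, the assumption covers block models, graphon models, and dyadic logit models with fixed effects, provided that their link probabilities stay in this range. We place no model on $B$.

Let $\|X\|_*$ be the sum of the singular values of $X$.

**Definition 1:** The *energy* of a network is $\operatorname{En}(B)=N^{-3/2}\|B\|_*\in[0,1]$.

This is the graph energy of Gutman (1978), normalized. If $\operatorname{En}(B)\le\varepsilon$, then discarding the singular values below $\sqrt N$ leaves a matrix of rank at most $\varepsilon N$ that fits $B$ with mean squared error at most $\varepsilon$.

A network with idiosyncratic links does not have small energy. If $B$ also satisfies Assumption 1, then Lemma 2 in the appendix gives constants $\varepsilon_0,c>0$, depending on $\kappa$, such that $\operatorname{En}(B)>\varepsilon_0$ with probability at least $1-e^{-cN^2}$ for large $N$. This holds whatever the dependence between $A$ and $B$.

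**Definition 2:** $A$ and $B$ *$\delta$-commute* if at most $\delta N$ singular values of $AB-BA$ exceed $\delta N$.

For two independent random networks, a typical singular value of $AB-BA$ has order $N$. The definition asks for an improvement by a constant factor, and it ignores $\delta N$ directions entirely.

### 3.2 Some new results

In Propositions 1–3, $\delta$ and $N_0$ depend only on $\varepsilon$ and $\kappa$.

#### 3.2.1 Almost commuting networks

**Proposition 1:** Suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $N_0$ such that, for $N\ge N_0$ and with probability at least $1-e^{-N}$, every network $B$ that $\delta$-commutes with $A$ satisfies

$$d(A,B)\le\varepsilon\quad\text{or}\quad d(\bar A,B)\le\varepsilon\quad\text{or}\quad \operatorname{En}(B)\le\varepsilon. \tag{1}$$

Conversely, any two networks that satisfy (1) $8\varepsilon^{1/8}$-commute, provided that $N\ge\varepsilon^{-1/8}$.

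#### 3.2.2 Policies that nearly attain the bound

**Proposition 2:** Suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $N_0$ such that, for $N\ge N_0$ and with probability at least $1-2e^{-N}$, the following holds for every network $B$. If $\Gamma(A,B)\le\delta$, then

- (a) $d(A,B)\le\varepsilon$, or
- (b) $\operatorname{En}(B)\le\varepsilon$ and $\Gamma(P,B)\le\varepsilon$.

Conversely, either (a) or (b) implies $\Gamma(A,B)\le13\varepsilon$.

In case (a) the policy does almost nothing. In case (b) it removes almost all idiosyncratic variation and aligns what remains with the link probabilities. Example 3 is of type (b), with $\Gamma(P,B)=0$ and $\operatorname{En}(B)=O(N^{-1/2})$.

#### 3.2.3 Consequences for identification

**Proposition 3:** On the event of Proposition 2, and with the same $\varepsilon$ and $\delta$, every network $B$ with $\operatorname{En}(B)>\varepsilon$ has the following properties.

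1. If $U_{\rm eig}\le U_{\rm FH}-\varepsilon$, then $U_{\rm sharp}\le U_{\rm eig}-\delta$.
2. If $d(A,B)>\varepsilon$, then in every basis the distribution of the STE is at 2-Wasserstein distance at least $\delta$ from the DTE.
3. If $d(A,B)>\varepsilon$, then $N^{-1}\|B-g(A)\|_F\ge\delta/2$ for every nondecreasing $g:\mathbb R\to\mathbb R$.

Part 1 says that whenever the eigenvalue bound improves on the scalar bound by a fixed amount, the sharp bound improves on it by a further fixed amount. Part 2 concerns the conclusion of the point identification result, so it cannot be avoided by weakening rank invariance. None of this affects the validity of the bounds, or of the STE as a conservative measure of effect size.

#### 3.2.4 A continuum of agents

Auerbach and Cai also allow the potential outcomes to be symmetric measurable functions $Y_0^*,Y_1^*$ on $[0,1]^2$, with $g$ acting on the associated integral operator. Call such a function a *finite block model* if, up to null sets, it is constant on the products of the cells of a finite partition.

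**Proposition 4:** Suppose $Y_0^*$ and $Y_1^*$ each take finitely many values and $Y_1^*=g(Y_0^*)$, where $g(x)=\sum_{r\ge1}c_rx^r$ converges on $\mathbb R$. Then either $Y_1^*=c_1Y_0^*$ almost everywhere, or both functions are finite block models.

So if a binary status quo is not a finite block model, a rank invariant policy with binary outcomes either changes nothing or deletes every link. Monotonicity of $g$ is not needed.

## 4 Sketch and discussion of the proof of Proposition 1

### 4.1 Sketch

A direct union bound over $B$ is not available. There are as many candidates for $B$ as values of $A$, and each commutes with at least one value of $A$, namely itself. We instead show that almost commuting forces $B$ to have a short description in terms of $A$.

*Step 1: columns.* Suppose that $AB=BA$ exactly, and let $T$ be a small fraction of the agents. Column $i$ satisfies $A[T,\cdot]B_i=B[T,\cdot]A_i$. The left side reports the total weight of $B_i$ on $|T|$ random subsets. As in coin weighing, $o(N)$ such reports nearly determine a binary vector. Hence each column of $B$ is nearly a function of the same column of $A$, once $o(N^2)$ bits are revealed.

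*Step 2: entries.* By symmetry, $B_{ij}$ is nearly determined by column $i$ of $A$ and also by column $j$. These columns share only the link $A_{ij}$. An entropy argument shows that $B_{ij}=C_{ij}+D_{ij}A_{ij}$, where the array $(C,D)$ has only $\exp(o(N^2))$ possible values.

*Step 3: a union bound.* For fixed $(C,D)$, a block of the commutator is essentially linear in a block of independent links. Small ball estimates then force $B\approx A\Lambda$ for a diagonal matrix $\Lambda$. The exceptional probability is $\exp(-cN^2)$, which is small enough to sum over $(C,D)$.

*Step 4: symmetry.* Since $B$ is symmetric, $A\Lambda\approx\Lambda A$, which forces $\Lambda$ to be nearly constant. The values $1,-1,0$ give the three cases in (1).

### 4.2 Discussion

The result depends on $B$ being discrete. Let every link have probability $1/2$ and put $W=A-P$. The matrix $N^{-1/2}(W^2-\frac{N-1}{4}I)$ has zero diagonal and typical entries of order one, and its commutator with $A$ has rank at most two. By the semicircle law, it is at distance of order $N^{3/2}$ from $A$, $\bar A$ and $0$ in the norm $\|\cdot\|_*$. Arguments about exact commutation that use only the zero diagonal therefore cannot give Proposition 1.

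Some independence is needed as well, since all circulant networks commute with one another.

## 5 Extensions

### 5.1 Panels and other asymmetric matrices

Let the $N$ agents form two populations, such as bidders and items, each of size at least $\kappa N$. Only pairs from different populations may link, so that a network is a symmetrized rectangular binary matrix. Assumption 1 and complements now refer to these pairs, and relabelings preserve the populations. Propositions 1–3 hold as stated. The appendix proves both cases together.

### 5.2 Row and column heterogeneity

In their applications, Auerbach and Cai remove row and column means before computing eigenvalues. This does not remove the slack, and neither does any other adjustment of small rank.

Take $\delta$ and the event from Proposition 1. Let $A'$ and $B'$ be symmetric matrices with Frobenius norm at most $N$ that differ from $A$ and $B$ by matrices of rank at most $\delta N/8$. Then, unless (1) holds,

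$$\Gamma(A',B')>\delta^4/32\qquad\text{and}\qquad\Gamma(A',-B')>\delta^4/32 .$$

The second quantity is the slack in the eigenvalue lower bound.

To see this, suppose either inequality fails. By Lemma 5 in the appendix, $\|A'B'-B'A'\|_*\le\delta^2N^2/2$, so at most $\delta N/2$ of its singular values exceed $\delta N$. This commutator differs from $AB-BA$ by rank at most $\delta N/2$. Hence $A$ and $B$ $\delta$-commute.

### 5.3 Real-valued outcomes

For real outcomes, the bounds on the joint distribution use the binary matrices $\mathbb 1\{Y^*_t\le y_t\}$. Suppose the untreated outcomes are independent across pairs, and fix $y_0$ with $\mathbb P(Y^*_{ij,0}\le y_0)\in[\kappa,1-\kappa]$ for all pairs. Proposition 2 and Proposition 3(1) then apply to these matrices, simultaneously for all $Y_1^*$ and $y_1$. Setting their diagonals to zero changes the bounds by $O(N^{-1/2})$. We make no claim about the STE of continuous outcomes.

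## 6 Conclusion

For a large dense binary network with independent links, the eigenvalue bound is nearly attained only by policies that do almost nothing or that remove almost all idiosyncratic variation. If both potential networks are idiosyncratic and differ on a fixed fraction of pairs, spectral treatment effects understate the mean squared effect by a fixed amount. Our proof gives no usable value for this amount and does not cover sparse networks. Both questions remain open.

## A Appendix: proof of Propositions 1–4

### A.1 Definitions and lemmas

#### A.1.1 Notation

There is either one population $[N]$ or two, as in Section 5.1. A pair of distinct agents is *eligible* if it may link. For $N\ge2$ there are at least $\kappa N^2$ ordered eligible pairs. For a population $V$, let $V'$ be the population of its partners, so that $V'=V=[N]$ in the first case.

We write $X[I,J]$ for a submatrix, $X_i$ for a column, and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values, padded with zeros. Let $\operatorname{gm}_k(X)$ be the geometric mean of the $k$ largest. The *successive distances* of a list of vectors are the distances from each vector to the span of the earlier ones. The letter $c$ denotes positive constants that do not depend on $N$.

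We use the following standard facts.

- Passing to a submatrix does not increase singular values.
- If $\operatorname{rank}R\le r$, then $s_{r+j}(E+R)\le s_j(E)$.
- $\|XY\|_*\le\|X\|_F\|Y\|_F$, and $\|X\|_*$ is at most the sum of the column norms of $X$.

#### A.1.2 Lemmas

**Lemma 1:**

1. If $k$ columns of a submatrix of $X$ have successive distances at least $t$, then $\operatorname{gm}_k(X)\ge t$.
2. Every submatrix of $X$ has at most $k$ columns whose span is within $\operatorname{gm}_k(X)$ of each of its columns.
3. Suppose $\|X\|_*\le4N^2$ and $X=E+R$, where $\operatorname{rank}R\le r$ for an integer $1\le r\le k/2$ and $2\|E\|_*/k\le t$. Then $\operatorname{gm}_k(X)\le t\,(4N^2/(rt))^{r/k}$.

**Proof of Lemma 1:** The product of the successive distances of $k$ columns equals the product of their singular values. This gives part 1.

For part 2, repeatedly select the column farthest from the span of those already selected (Businger and Golub 1965). If a column is at distance $t>0$ after $k$ steps, then all $k$ successive distances were at least $t$. Now apply part 1.

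For part 3, the first $r$ singular values sum to at most $4N^2$, and the next $k-r$ sum to at most $\|E\|_*$. Their geometric means are therefore at most $4N^2/r$ and $t$. $\square$

**Lemma 2:** There is a function $\omega$, with $\omega(\beta)\to0$ as $\beta\to0$, such that the following holds for each $\beta\in(0,1]$ and all large $N$. At most $\exp(\omega(\beta)N^2)$ integer $N\times N$ matrices have entries in $[-2,2]$ and $\|X\|_*\le\beta N^{3/2}$.

**Proof of Lemma 2:** Let $k=\lceil\sqrt\beta N\rceil$, so that $\operatorname{gm}_k(X)\le\|X\|_*/k\le\sqrt{\beta N}$. By Lemma 1(2), every column is within $\sqrt{\beta N}$ of the span of some $k$ columns. There are at most $5^{kN}$ possible spans.

In a given span, the ball of radius $2\sqrt N$ has a $\sqrt{\beta N}$-net of size at most $(1+4/\sqrt\beta)^k$. Each column is within $2\sqrt{\beta N}$ of a net point. Two integer vectors this close to the same point differ in at most $16\beta N$ coordinates. The number of matrices is thus at most

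$$5^{kN}\Big[(1+4/\sqrt\beta)^k\sum_{j\le16\beta N}\binom Nj4^j\Big]^N,$$

which has the required form. $\square$

Under Assumption 1, each network has probability at most $\exp(-\kappa^2N^2/2)$. Together with Lemma 2, this proves the claim after Definition 1.

**Lemma 3:** Let $x$ have independent Bernoulli coordinates with means in $[\kappa,1-\kappa]$.

1. If $v$ has entries in $\{0,\pm1\}$, of which $L\ge1$ are nonzero, then $\mathbb P(v^\top x=u)\le(\kappa L)^{-1/2}$ for all $u$.
2. If $s_q(H)\ge\sigma$, then $\mathbb P\big(\|Hx+b\|<\sigma\sqrt{\kappa q/8}\big)\le2e^{-cq}$ for all $b$, where $c$ depends only on $\kappa$.

**Proof of Lemma 3:** For $|t|\le1/2$, a coordinate with mean $p$ satisfies

$$|\mathbb Ee^{2\pi\mathrm itx_j}|^2=1-4p(1-p)\sin^2\pi t\le e^{-8\kappa t^2}.$$

Fourier inversion bounds the probability in part 1 by $\int e^{-4\kappa Lt^2}dt\le(\kappa L)^{-1/2}$.

Part 2 uses Corollary 2.4 of Rudelson and Vershynin (2013). It states that if $\xi$ has independent coordinates with mean zero, variance one and sub-gaussian norm at most $K$, then for every matrix $M$ and vector $z$,

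$$\mathbb P\big(\|M\xi-z\|<\tfrac12\|M\|_F\big)\le2\exp\big(-c\|M\|_F^2/(K^4\|M\|_{\rm op}^2)\big).$$

Write $x=\mathbb Ex+\Delta\xi$, where $\xi$ is standardized and $\Delta$ is diagonal with entries at least $\sqrt{\kappa/2}$. Let the rows of $M$ be the top $q$ right singular vectors of $H\Delta$. Then $\|Hx+b\|\ge\sigma\sqrt{\kappa/2}\,\|M\xi-z\|$ for a fixed $z$. Since $\|M\|_F=\sqrt q$ and $\|M\|_{\rm op}=1$, the claim follows. $\square$

**Lemma 4:** Suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ such that, for large $N$ and with probability at least $1-e^{-cN^2}$, the following holds. If $B$ is a network and $\|B-A\Lambda\|_*\le2\eta N^{3/2}$ for a diagonal $\Lambda$ with entries in $\{0,\pm1\}$, then $B$ satisfies (1).

**Proof of Lemma 4:** Choose $\beta\le\varepsilon$ with $\omega(\beta)\le\kappa\varepsilon/4$. Put $\zeta=\kappa^2\beta/12$, and choose $\eta\le\beta/4$ with $\omega(4\eta)\le\kappa\zeta/2$.

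Call an eligible pair *split* if $\Lambda_{ii}\ne\Lambda_{jj}$. Since $B$ is symmetric, $X=A\Lambda-\Lambda A$ satisfies $\|X\|_*\le4\eta N^{3/2}$. The pair $(\Lambda,X)$ determines $A$ on every split pair. By Lemma 2 and a union bound, the probability that such an $X$ arises from some $\Lambda$ with at least $\zeta N^2$ split pairs is at most

$$3^N\exp\big(\omega(4\eta)N^2-\kappa\zeta N^2\big)\le e^{-cN^2}.$$

Exclude this event, so that fewer than $\zeta N^2$ pairs are split.

Then $\Lambda$ takes a single value $z$ on all but $\beta N/4$ agents. With one population, some agent is in fewer than $2\zeta N$ split pairs, and we take its value. With two populations, some agent in the first is in fewer than $\zeta N/\kappa$ split pairs. Its value $z$ is shared by all but $\zeta N/\kappa$ agents of the second population, and so by at least $\kappa N/2$ of them. Hence fewer than $2\zeta N/\kappa$ agents of the first population have another value, and $3\zeta/\kappa\le\beta/4$.

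Each of the exceptional columns of $A\Lambda-zA$ has norm at most $2\sqrt N$. So $Q=B-zA$ satisfies $\|Q\|_*\le\beta N^{3/2}$. If $z=0$, then $\operatorname{En}(B)\le\varepsilon$.

If $z=1$, then $B_{ij}\ne A_{ij}$ exactly where $Q_{ij}\ne0$. If $z=-1$, then $B_{ij}\ne\bar A_{ij}$ exactly on the eligible pairs where $Q_{ij}\ne1$. In both cases $Q$ determines $A$ on these pairs. The probability that such a $Q$ arises with more than $\varepsilon N^2/2$ of these pairs is at most $2\exp(\omega(\beta)N^2-\kappa\varepsilon N^2/2)$. Excluding this event as well gives (1). $\square$

**Lemma 5:** If $X$ and $Y$ are symmetric with Frobenius norm at most $N$, then $\|XY-YX\|_*\le N^2\sqrt{8\Gamma(X,Y)}$.

**Proof of Lemma 5:** Let $\nu=\|XY-YX\|_*$. By duality there is $S$ with $\|S\|_{\rm op}\le1$ and $\operatorname{tr}S(YX-XY)=\nu$. The commutator is skew-symmetric, so we may replace $S$ by its skew-symmetric part.

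Put $f(t)=\operatorname{tr}(Xe^{tS}Ye^{-tS})$. Then $f'(0)=\nu$ and $|f''|\le4N^2$. Since $e^{tS}$ is orthogonal, $f(t)\le\sum_r\lambda_r(X)\lambda_r(Y)$. Hence $N^2\Gamma(X,Y)\ge t\nu-2t^2N^2$. Take $t=\nu/(4N^2)$. $\square$

### A.2 Proposition 1

Suppose the first claim fails for some $\varepsilon$ and $\kappa$. Then there is a sequence of models with $N\to\infty$, $\delta\to0$ and $\delta\ge1/N$ in which, with probability greater than $e^{-N}$, some network $\delta$-commutes with $A$ and violates (1). Call such a network a *counterexample*. Limits are taken along this sequence, and inequalities are asserted for its late terms. Set

$$\gamma=(\log(1/\delta))^{-1/2},\quad m=\lceil\gamma N\rceil,\quad r=\lceil\delta N\rceil,\quad s=\lceil\sqrt\delta N\rceil,\quad\tau=3\sqrt\delta N .$$

Fix a set $T$ containing $m$ agents from each population.

#### Step 0: the weighing event

Let $\mathcal H$ be the event that $\|A[T,\cdot]v\|>4\tau$ for every $v\in\{0,\pm1\}^N$ that vanishes on $T$, is supported in one population, and has at least $\gamma N$ nonzero entries.

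Fix such a $v$. The $m$ rows of $T$ in the partner population give $m$ independent integer coordinates of $A[T,\cdot]v$. If the norm is at most $4\tau$, at least half of them have absolute value at most $4\tau\sqrt{2/m}\le17\sqrt{\delta N/\gamma}$. By Lemma 3(1), each does so with probability at most

$$\frac{34\sqrt{\delta N/\gamma}+1}{\sqrt{\kappa\gamma N}}\le\frac{35\sqrt\delta}{\gamma\sqrt\kappa}\le\delta^{1/3}.$$

Therefore

$$\mathbb P(\mathcal H^c)\le3^N2^m\delta^{m/6}\le6^N\exp\big(-N\sqrt{\log(1/\delta)}/6\big)\le e^{-2N}.$$

Let $\mathcal E$ be the event that $\mathcal H$ holds and a counterexample exists. Then $\mathbb P(\mathcal E)\ge e^{-2N}$. On $\mathcal E$, select a counterexample $B$ as a function of $A$.

In Steps 1 and 2, entropy $H$ and mutual information $\mathrm{MI}$ are computed under $\mathbb P(\cdot\mid\mathcal E)$, with natural logarithms. For an unordered pair $e$, put $h_e=H(A_e)$. The conditional law of $A$ has relative entropy at most $2N$ with respect to a product law, so $\sum_eh_e-H(A)\le2N$. By subadditivity, every set $\mathcal S$ of pairs and every random variable $Z$ satisfy

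$$\sum_{e\in\mathcal S}h_e-2N-H(Z)\le H(A_{\mathcal S}\mid Z)\le\sum_{e\in\mathcal S}h_e. \tag{2}$$

#### Step 1: columns of $A$ nearly determine columns of $B$

Let $\Xi=AB-BA$. Then $\|\Xi\|_*\le2N^2$, and $\Xi=E+R$ with $\|E\|_{\rm op}\le\delta N$ and $\operatorname{rank}R\le r$. Lemma 1(3), with $k=s$ and $t=2\sqrt\delta N$, gives

$$\operatorname{gm}_s(\Xi)\le2\sqrt\delta N\,(2\delta^{-3/2})^{2\sqrt\delta}\le\tau .$$

By Lemma 1(2), there is a set $S$ of at most $s$ agents such that every column of $\Xi[T,\cdot]$ is within $\tau$ of the column span $U$ of $\Xi[T,S]$.

Let $Z$ record $S$ and the rows of $A$ and $B$ indexed by $S\cup T$. Then $H(Z)=o(N^2)$. Since $\Xi_{tj}=A_t^\top B_j-B_t^\top A_j$, the variable $Z$ determines $U$.

Fix an agent $i$ in a population $V$. Given $(Z,A_i)$, the column $B_i$ belongs to the set $\mathcal Y$ of binary vectors $y$ that are supported on $V'$, agree with $B[T,i]$ on $T$, and satisfy

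$$\operatorname{dist}\big(A[T,\cdot]y-B[T,\cdot]A_i,\;U\big)\le\tau .$$

Let $\mathcal Y_0\subseteq\mathcal Y$ be a maximal subset whose members differ pairwise in at least $\gamma N$ coordinates.

For distinct $y,y'\in\mathcal Y_0$, the vector $A[T,\cdot](y-y')$ has norm greater than $4\tau$, by $\mathcal H$. Its component orthogonal to $U$ has norm at most $2\tau$. Let $L$ be $A[T,\cdot]$ followed by the projection onto $U$. It follows that the balls of radius $\tau$ in $U$ around the points $Ly$, $y\in\mathcal Y_0$, are disjoint.

The centers lie in an ellipsoid with semi-axes $a_j=\sqrt N s_j(L)$, where $\sum_ja_j^2\le N^3$. So the balls lie in an ellipsoid with semi-axes $\sqrt{2(a_j^2+\tau^2)}$. Comparing volumes, and using $\dim U\le s$ and the inequality of arithmetic and geometric means,

$$|\mathcal Y_0|\le\prod_{j\le s}\big(2+2a_j^2/\tau^2\big)^{1/2}\le\big(2+\delta^{-3/2}\big)^{s/2}=e^{o(N)} .$$

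Every member of $\mathcal Y$ is within Hamming distance $\gamma N$ of $\mathcal Y_0$, so $|\mathcal Y|\le e^{o(N)}$. Hence, uniformly in $i$,

$$H(B_i\mid A_i,Z)=o(N). \tag{3}$$

#### Step 2: entries of $A$ nearly determine entries of $B$

Let $I$ and $J$ be disjoint sets of agents. Let $X_I$ and $X_J$ be the entries of $A$ on the pairs that meet $I$ and $J$ respectively. Their common entries are $X=A[I,J]$. Put $Y=B[I,J]$. By the chain rule,

$$\begin{aligned}H(Y\mid X,Z)&=H(Y\mid X_I,Z)+\mathrm{MI}(Y;X_I\mid X,Z)\\&\le H(Y\mid X_I,Z)+H(Y\mid X_J,Z)+\mathrm{MI}(X_I;X_J\mid X,Z).\end{aligned}$$

The first two terms are $o(N^2)$, by (3) and the symmetry of $B$. The third equals

$$H(X_I\mid Z)+H(X_J\mid Z)-H(X_I,X_J\mid Z)-H(X\mid Z),$$

which is at most $4N+2H(Z)$ by (2). Also $H(X,Y)\le H(X)+H(Z)+H(Y\mid X,Z)$. So there is a sequence $\rho\to0$, with $\rho\ge1/N$, such that for all disjoint $I$ and $J$,

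$$H(A[I,J],B[I,J])\le\sum_{e\in I\times J}h_e+\rho N^2. \tag{4}$$

For a set $O$ of agents, let $Z_O$ record the rows of $A$ and $B$ indexed by $O$. Take $|I|=|J|=a:=\lceil\rho^{1/4}N\rceil$. For $e=(i,j)\in I\times J$, let $O(e)=(I\cup J)\setminus\{i,j\}$. Then $Z_{O(e)}$ determines $(A_f,B_f)$ for every other $f\in I\times J$. The chain rule and (4) give

$$\sum_{e\in I\times J}\big[H(A_e,B_e\mid Z_{O(e)})-h_e\big]\le\rho N^2 .$$

Now choose $(I,J)$ uniformly, and then $e$ uniformly in $I\times J$. The set $O(e)$ is uniform among sets of size $2a-2$, and given this set, $e$ is a uniform pair outside it. The bracket has mean at most $\rho N^2/a^2\le\sqrt\rho$. Hence some fixed set $O$ of size $2a-2$ satisfies

$$\sum_{e\cap O=\emptyset}\big[H(A_e,B_e\mid Z_O)-h_e\big]\le\sqrt\rho N^2 .$$

The variable $Z_O$ takes $\exp(o(N^2))$ values. So (2) and subadditivity give $\sum_{e\cap O=\emptyset}[H(A_e\mid Z_O)-h_e]\ge-o(N^2)$. Subtracting,

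$$\sum_{e\cap O=\emptyset}H(B_e\mid A_e,Z_O)=o(N^2). \tag{5}$$

A *rulebook* assigns to each eligible pair one of the four maps from $\{0,1\}$ to itself. We write the map as $x\mapsto C_e+D_ex$, with $C_e\in\{0,1\}$ and $D_e\in\{0,\pm1\}$, and set all other entries of $C$ and $D$ to zero. A rulebook sends every network $A$ to a network $C+D\circ A$, where $\circ$ is the entrywise product.

Predict $B_e$ by its most likely value given $(A_e,Z_O)$, choosing arbitrarily on null events. For each value of $Z_O$, these predictions form a rulebook. The probability of an error at $e$ is at most $H(B_e\mid A_e,Z_O)$, because any distribution with largest mass $p$ has entropy at least $-\log p\ge1-p$. Pairs that meet $O$ are predicted exactly.

By (5) and Markov's inequality, there are $o(N^2)$ errors with conditional probability at least $1/2$. Changing the rules at those pairs reproduces $B$ exactly. We conclude that there is a deterministic family $\mathcal F$ of $\exp(o(N^2))$ rulebooks with

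$$\mathbb P\big(\mathcal E\text{ holds and }B=C+D\circ A\text{ for some }(C,D)\in\mathcal F\big)\ge\tfrac12e^{-2N}. \tag{6}$$

#### Step 3: one rulebook

We return to the unconditional law. Take $\eta$ from Lemma 4, and fix a rulebook and a population $V$. In this step $B$ denotes $C+D\circ A$, and $\Xi=AB-BA$. For $i\in V$, define

$$\Lambda_i=\operatorname{diag}(D_i),\qquad G_i=(A\Lambda_i-B)[\cdot,V'].$$

We claim that, uniformly over rulebooks,

$$\mathbb P\big(A,B\text{ $\delta$-commute, and }\|G_i\|_*>\eta N^{3/2}\text{ for all }i\in V\big)\le e^{-cN^2}. \tag{7}$$

Let $c_1=\eta^2\sqrt\kappa/128$. Fix $\theta>0$ with $\theta\le\min(\kappa,\eta^2/128)$ and $10\sqrt\theta<c_1$. Fix $I\subset V$ of size $n=\lfloor\theta N\rfloor$, and put $J=[N]\setminus I$, $K=V'\setminus I$ and $k=\lceil n/2\rceil$.

For $i\in I$, column $i$ of any network vanishes outside $K\cup I$. Expanding the commutator therefore gives

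$$\Xi[J,I]=M+A[J,I]B[I,I]-B[J,I]A[I,I], \tag{8}$$

where $M$ has columns

$$M_i=G_i[J,K]\,x_i+A[J,K]\,C[K,i],\qquad x_i=A[K,i].$$

The matrices $G_i[J,K]$ and $A[J,K]$ are functions of $A[J,J]$. The vectors $x_i$ are independent of one another and of $A[J,J]$, and each satisfies the hypothesis of Lemma 3.

*An upper bound on $\operatorname{gm}_k(M)$.* Suppose $A$ and $B$ $\delta$-commute. The last two terms of (8) together have norm $\|\cdot\|_*$ at most $2n\sqrt{Nn}$. So $\|M\|_*\le4N^2$, and $M=E+R$ with $\operatorname{rank}R\le r$ and $\|E\|_*\le\delta Nn+2n\sqrt{Nn}$. Lemma 1(3) applies with $t=9\sqrt\theta N$. Since $r/k=O(\delta)$ and $4N^2/(rt)=O(1/\delta)$, it gives

$$\operatorname{gm}_k(M)\le10\sqrt\theta N<c_1N. \tag{9}$$

*A lower bound on $\operatorname{gm}_k(M)$.* Suppose $\|G_i\|_*>\eta N^{3/2}$ for all $i\in V$. The entries of $G_i$ are at most $2$ in absolute value. Deleting at most $n$ rows and $n$ columns thus leaves

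$$\|G_i[J,K]\|_*\ge\eta N^{3/2}-4n\sqrt N\ge\tfrac12\eta N^{3/2}.$$

Singular values below $\sigma=\eta\sqrt N/4$ contribute at most $\eta N^{3/2}/4$ to this sum, and the Frobenius norm is at most $2N$. By Cauchy–Schwarz, at least $\eta^2N/64$ singular values of $G_i[J,K]$ are at least $\sigma$.

Condition on any value of $A[J,J]$ for which this last property holds for all $i\in I$. Reveal the vectors $x_i$ one at a time. The earlier columns of $M$ span a space of dimension less than $n$. After we project orthogonally to that space, $G_i[J,K]$ retains at least $\eta^2N/128$ singular values that are at least $\sigma$. By Lemma 3(2), the successive distance of $M_i$ is below $c_1N$ with conditional probability at most $2e^{-cN}$.

The probability that this happens for more than $n/2$ columns is at most $2^n(2e^{-cN})^{n/2}$, which is at most $e^{-c'N^2}$ for some $c'>0$. Otherwise, some $k$ columns have successive distances at least $c_1N$, since dropping columns can only increase these distances. Lemma 1(1) then gives $\operatorname{gm}_k(M)\ge c_1N$, contrary to (9). This proves (7).

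#### Step 4: the contradiction

Sum (7) over $\mathcal F$ and over the populations, and add the failure probability of Lemma 4. The total is at most $e^{-cN^2}$, which is smaller than the right side of (6). So some outcome in the event of (6) avoids all of these failures.

At that outcome, each population $V$ contains an agent $i$ with $\|G_i\|_*\le\eta N^{3/2}$. Define a diagonal matrix $\Lambda$ to agree with $\Lambda_i$ on $V'$, for each population $V$. Then $\|B-A\Lambda\|_*\le2\eta N^{3/2}$. By Lemma 4, the counterexample $B$ satisfies (1). This contradiction proves the first claim.

#### The converse

Put $t=\varepsilon^{1/8}$. Under (1), we have $B=B_0+Q$ with $B_0\in\{A,\bar A,0\}$ and $\|Q\|_*\le t^4N^{3/2}$. The commutator of $A$ and $B_0$ has rank at most $4$.

At most $t^2N$ singular values of $Q$ exceed $t^2\sqrt N$, and at most $t^2N$ singular values of $A$ exceed $\sqrt N/t$. So each of $AQ$ and $QA$ is a matrix of rank at most $2t^2N$ plus a matrix of operator norm at most $tN$. Hence at most $4t^2N+4\le8tN$ singular values of $AB-BA$ exceed $2tN$. $\square$

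### A.3 Proposition 2

For a unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^\top(A-P)x|\ge3\sqrt N)\le2e^{-9N}$. A $1/4$-net of size $9^N$ then shows that $\|A-P\|_{\rm op}\le6\sqrt N$, except with probability at most $e^{-2N}$. On this event, Weyl's inequality and trace duality give, for every $B$,

$$|\Gamma(A,B)-\Gamma(P,B)|\le2N^{-2}\|A-P\|_{\rm op}\|B\|_*\le12\operatorname{En}(B). \tag{10}$$

Also, except with probability $e^{-cN^2}$, the fraction $a$ of eligible pairs linked in $A$ lies in $[\kappa/2,1-\kappa/2]$.

Apply Proposition 1 with $\varepsilon_1=\min(\varepsilon/24,\kappa^3/16)$ to obtain $\delta_1$. The three events hold together with probability at least $1-2e^{-N}$. Set

$$\delta=\min(\delta_1^4/8,\ \varepsilon/2,\ \kappa^3/32).$$

If $\Gamma(A,B)\le\delta$, then Lemma 5 gives $\|AB-BA\|_*\le\delta_1^2N^2$. So $A$ and $B$ $\delta_1$-commute, and (1) holds with $\varepsilon_1$. Its first case gives (a). Its third case gives (b), by (10).

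It remains to exclude $d(\bar A,B)\le\varepsilon_1$. In that case $F(A,B)\le\varepsilon_1$, and $B$ links a fraction $b\ge\kappa/2-\varepsilon_1/\kappa\ge\kappa/4$ of the eligible pairs. Averaging Known result 1 over the relabelings of $B$ gives $U_{\rm eig}\ge\kappa ab\ge\kappa^3/8$. Then $\Gamma(A,B)\ge\kappa^3/16>\delta$, a contradiction.

For the converse, Known result 2 gives $\Gamma(A,B)\le d(A,B)/2$, which handles (a). Case (b) follows from (10). $\square$

### A.4 Proposition 3

For part 1, let $B'$ be a relabeling of $B$ that attains $U_{\rm sharp}$. It has the same energy as $B$, and $\Gamma(A,B')=U_{\rm eig}-U_{\rm sharp}$. If this is less than $\delta$, Proposition 2 gives $d(A,B')\le\varepsilon$. Then

$$U_{\rm eig}\ge F(A,B')=\tfrac12\big(F(A,A)+F(B,B)-d(A,B')\big)\ge U_{\rm FH}-\varepsilon/2,$$

contrary to the hypothesis.

In parts 2 and 3, Proposition 2 gives $\Gamma:=\Gamma(A,B)>\delta$. Write $d=d(A,B)\le1$. The 2-Wasserstein distance between two distributions is at least the difference of their root mean squares. By Known result 2, this difference is $\sqrt d-\sqrt{d-2\Gamma}\ge\Gamma/\sqrt d\ge\delta$. This proves part 2.

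If $g$ is nondecreasing, then $\Gamma(A,g(A))=0$. The Cauchy–Schwarz and Hoffman–Wielandt inequalities give $\Gamma\le2N^{-2}\|A\|_F\|B-g(A)\|_F$. Since $\|A\|_F\le N$, part 3 follows. $\square$

### A.5 Proposition 4

Let $\mathcal T$ be the integral operator of $Y_0^*$, with nonzero eigenvalues $\sigma_r$ and orthonormal eigenfunctions $\phi_r$. Choose $M>0$ with $|Y_0^*|\le M$.

**Claim:** Suppose that $|h(\sigma_r)|\le L\sigma_r^2$ for all $r$, and that $D(u,v)=\sum_rh(\sigma_r)\phi_r(u)\phi_r(v)$ takes values in a finite set $\Sigma$ almost everywhere. Then $D$ is a finite block model.

To prove the claim, let $\mathcal K=\sum_rh(\sigma_r)\sigma_r^{-2}\,\phi_r\otimes\phi_r$, a bounded self-adjoint operator. Put $a_u=Y_0^*(u,\cdot)\in L^2[0,1]$. Since $D$ is the kernel of $\mathcal T\mathcal K\mathcal T$, we have $D(u,v)=\langle a_u,\mathcal Ka_v\rangle$ almost everywhere.

Let $\mathcal A\subset L^2[0,1]$ be the support of the law of $a_u$ for uniform $u$. Its members are bounded by $M$. By continuity, $\langle a,\mathcal Kb\rangle\in\Sigma$ for all $a,b\in\mathcal A$. Call $a$ and $a'$ *equivalent* if $\langle a-a',\mathcal Kb\rangle=0$ for all $b\in\mathcal A$. If $\Delta>0$ is smaller than every gap in $\Sigma$, then

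$$\|\mathcal K(a-a')\|<\Delta/M\quad\Longrightarrow\quad a\text{ and }a'\text{ are equivalent}. \tag{11}$$

The equivalence classes are therefore relatively open, and by separability there are countably many. They induce a countable measurable partition $\mathcal P$ of $[0,1]$, up to a null set, and $D$ is constant on the products of its cells.

Each $\phi_r$ with $h(\sigma_r)\ne0$ lies in the range of the operator with kernel $D$, so it is $\mathcal P$-measurable. Hence $\mathcal Ka=\mathcal K\,\mathbb E[a\mid\mathcal P]$. The $\mathcal P$-measurable functions bounded by $M$ form a totally bounded subset of $L^2$, because finitely many cells carry all but an arbitrarily small mass. So $\mathcal K\mathcal A$ is totally bounded, and by (11) there are finitely many classes. This proves the claim.

Apply the claim to $h(x)=g(x)-c_1x$, which is $O(x^2)$ on $[-M,M]$. The function $D=Y_1^*-c_1Y_0^*$ takes finitely many values, so it is a finite block model and has finite rank. Thus $h(\sigma_r)=0$ for all but finitely many $r$.

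If $\mathcal T$ has infinite rank, then $h$ has nonzero roots that accumulate at zero. Being analytic, $h$ vanishes identically, and $Y_1^*=c_1Y_0^*$.

If $\mathcal T$ has finite rank, the claim also applies to $h(x)=x$. So $Y_0^*$ is a finite block model, and so is $Y_1^*=c_1Y_0^*+D$. $\square$
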